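# Differentially Private Lasso: A Short Proof of the Finite-Iteration Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Pun (2026) bound the $\ell_2$ error of the iterates of three differentially private versions of ISTA. We give a short, self-contained proof of their bounds. For the two locally private algorithms, one optimality inequality does all the deterministic work. Tested at the true parameter, it bounds the statistical error. Tested at the next iterate, it shows that the iteration contracts. No convergence theorem for objective values is needed. Under the original hypotheses, the statistical term is halved and the $k^{-1/2}$ residual becomes geometric. A variant of the argument gives the bound for the centrally private algorithm with its original constants. That result needs the same allowance for clipping as the other two, and we show that it is false without it.

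**Keywords:** Lasso; Differential Privacy; ISTA; Restricted Eigenvalues; Linear Convergence

## 1 Introduction

The Lasso (Tibshirani, 1996) estimates a sparse regression vector from fewer observations than unknowns. It is often computed by the Iterative Shrinkage-Thresholding Algorithm (ISTA), which alternates gradient steps with soft-thresholding (Daubechies et al., 2004). The user receives an iterate rather than the minimizer, so the relevant error has both a statistical and a computational part.

Differential privacy adds a third source of error. Zhang and Pun (2026) account for all three when Gaussian noise is added to the labels (their Theorem 10), to whole records (Theorem 12), or to the gradients (Theorem 15). We refer to their paper as ZP. All numbering and comments concern version 1 of the preprint. Our main target is Theorem 10, and we treat its two companions as well.

### 1.1 Proof Techniques and Related Works

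The only proofs of these theorems that we know are those of ZP. Table 1 compares them with the present argument.

**Table 1:** Ingredients of the two proofs.

| Task | ZP | This paper |
|---|---|---|
| Error of the minimizer | Comparison of objective values (Lemma 7) | Inequality (7) at $\beta^*$ |
| Distance from iterate to minimizer | The $O(1/k)$ theorem of Beck and Teboulle (2009), quoted as Lemma 8, then a normal-cone argument (Lemma 9) | Inequality (7) at $\beta^{(k+1)}$, added to the one-step inequality |
| Hard-thresholded update | Separate estimates for the two thresholdings (Lemmas 13 and 14) | A sparse form of the one-step inequality |

The underlying ideas are classical. *The cone argument* for the Lasso is that of Bickel et al. (2009). Starting from first-order optimality is also standard; see Koltchinskii et al. (2011).

*Contraction in distance* is a textbook way to analyze proximal gradient methods under strong convexity. Taylor et al. (2018) observe that it needs only inequalities between an iterate and the minimizer. For linear convergence under restricted conditions, see Bredies and Lorenz (2008), Agarwal et al. (2012) and Chaudhry et al. (2026). Our Lemma 1 says that soft-thresholding followed by projection is a proximal map, a decomposition of the kind studied by Yu (2013).

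*The closest arguments* are those of Foucart (2012), for iterative hard thresholding, and Oymak et al. (2018), for projected gradient descent. Both control the error through the bilinear form of $I-X^\top X/(nL)$ on restricted directions. Oymak et al. treat convex and nonconvex constraints together, losing a factor of two in the latter case, as we do. Section 3.3 adapts Foucart's proof.

### 1.2 Research Gap and Contributions

Theorems 10 and 12 of ZP concern distances, but their proofs pass through objective values. This requires the Beck–Teboulle theorem, with its descent, monotonicity and telescoping steps, and then a conversion back to distances. We remove this detour. Adding two first-order inequalities cancels the $\ell_1$ terms, and one application of Cauchy–Schwarz turns the curvature hypothesis of ZP into a contraction.

Our Theorems 3 and 5 imply Theorems 10 and 12 of ZP in full. Our Theorem 7 is their Theorem 15 with a necessary correction to the probability. No lemma of ZP and no outside convergence or concentration result is used.

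Section 2 fixes notation. Section 3 treats the three algorithms in turn, with the whole proof of the main theorem in Section 3.1. Section 4 concludes.

## 2 Preliminaries

### 2.1 Sparse Linear Regression and Thresholding

Throughout,
$$y=X\beta^*+w,\qquad w\sim\mathcal N(0,\sigma_w^2I_n).$$
The design $X\in\mathbb R^{n\times p}$, with $p\ge2$, is fixed. Its rows are $x_i^\top$, and its columns satisfy $\|X_j\|_2\le\sqrt n$. The vector $\beta^*$ is supported on a set $S^*$ of size $s^*$ and lies in the ball $\mathbb B=\{v:\|v\|_2\le C\}$. We fix $c>0$.

We write $\Pi$ for the projection onto $\mathbb B$, and $S(u,\tau)_j=\operatorname{sign}(u_j)(|u_j|-\tau)_+$ for soft-thresholding. The map $\mathrm{HT}$ keeps $s^*$ entries of largest magnitude and sets the others to zero.

### 2.2 Clipping and Gaussian Noise

The mechanisms clip labels to $[-B,B]$ and, where indicated, rescale rows to length at most $R$. Clipping has no effect on the respective events
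$$\mathcal E_B=\{\max_i|y_i|\le B\},\qquad \mathcal E_{R,B}=\mathcal E_B\cap\{\max_i\|x_i\|_2\le R\}.$$
All privacy noises are independent of one another and of $w$. We keep the noise scales of ZP, although the accuracy proofs work for any scales.

If $g$ is a centered Gaussian variable with variance at most $\sigma^2$, then
$$\mathbb P(|g|>\sigma x)\le e^{-x^2/2}\qquad(x\ge0).\tag{1}$$
To see this, integrate $\varphi(x+r)\le e^{-x^2/2}\varphi(r)$ over $r\ge0$, where $\varphi$ is the standard normal density.

### 2.3 The ISTA Framework

Given released data $(A,\tilde y)$, put
$$f(\beta)=\frac1{2n}\|A\beta-\tilde y\|_2^2,\qquad H=\frac1nA^\top A.$$
For $\lambda>0$ and $L\ge\sigma_{\max}(H)$, projected ISTA is
$$\beta^{(0)}=0,\qquad \beta^{(k+1)}=\Pi\Big(S\big(\beta^{(k)}-\tfrac1L\nabla f(\beta^{(k)}),\ \tfrac\lambda L\big)\Big).\tag{2}$$
Let $\widehat\beta$ minimize $f+\lambda\|\cdot\|_1$ over $\mathbb B$, and set $d_k=\beta^{(k)}-\widehat\beta$. ZP assume a restricted eigenvalue condition and curvature along the path, with constants $\phi_0,\phi_{\rm opt}>0$:
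$$\langle Hv,v\rangle\ge\phi_0\|v\|_2^2\quad\text{whenever }\|v_{(S^*)^c}\|_1\le3\|v_{S^*}\|_1,\tag{3}$$
$$\langle Hd_k,d_k\rangle\ge\phi_{\rm opt}\|d_k\|_2^2\quad\text{for all }k\ge1.\tag{4}$$
We write $q=(1-\phi_{\rm opt}/L)_+$.

These hypotheses involve the released data, which are random. As in the proofs of ZP, a theorem that assumes them gives an event of the stated probability on which they imply the conclusion.

## 3 Algorithms and Theories

### 3.1 Label Locally Differentially Private ISTA

The first mechanism perturbs each label once and leaves the design unchanged.

> **Algorithm 1** (ZP, Algorithm 2). Release $\tilde y=y^{\rm clip}+z$, where $z\sim\mathcal N(0,\sigma_{\rm dp}^2I_n)$ and $\sigma_{\rm dp}=\frac{2B}{\varepsilon}\sqrt{2\log(1.25/\delta)}$. Run (2) with $A=X$.

#### 3.1.1 Main Upper Bound

We begin with the only property of the update that is needed.

**Lemma 1 (One-step inequality).** *Let $a=S(u,\tau)$ and $b=\Pi(a)$. For every $v\in\mathbb B$,*
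$$\langle b-u,\,b-v\rangle\le\tau(\|v\|_1-\|b\|_1).$$

*Proof.* We have $\|u-a\|_\infty\le\tau$, and $u_j-a_j=\tau\operatorname{sign}(b_j)$ whenever $b_j\ne0$. Hence
$$\langle a-u,\,b-v\rangle\le\tau(\|v\|_1-\|b\|_1).\tag{5}$$
Add the projection inequality $\langle b-a,b-v\rangle\le0$. □

The next lemma contains the rest of the deterministic argument.

**Lemma 2 (Error of the iterates).** *Assume (3), (4) and $\|\nabla f(\beta^*)\|_\infty\le\lambda/2$. Then, for every $k\ge1$,*
$$\|\beta^{(k)}-\beta^*\|_2\ \le\ \frac{3\lambda\sqrt{s^*}}{2\phi_0}+Cq^{k-1/2}\ \le\ \frac{3\lambda\sqrt{s^*}}{2\phi_0}+C\sqrt{\frac{L}{\phi_{\rm opt}k}}.\tag{6}$$

*Proof.* Moving from $\widehat\beta$ toward any $v\in\mathbb B$ cannot lower the objective. Taking the one-sided derivative and using the convexity of $\|\cdot\|_1$ gives
$$\langle\nabla f(\widehat\beta),\,\widehat\beta-v\rangle\le\lambda(\|v\|_1-\|\widehat\beta\|_1).\tag{7}$$

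*Take $v=\beta^*$.* With $\Delta=\widehat\beta-\beta^*$ we have $\nabla f(\widehat\beta)=H\Delta+\nabla f(\beta^*)$. Since $\beta^*$ vanishes off $S^*$,
$$0\le\langle H\Delta,\Delta\rangle\le\tfrac\lambda2\|\Delta\|_1+\lambda\big(\|\Delta_{S^*}\|_1-\|\Delta_{(S^*)^c}\|_1\big)=\tfrac\lambda2\big(3\|\Delta_{S^*}\|_1-\|\Delta_{(S^*)^c}\|_1\big).$$
Thus (3) applies to $\Delta$ and gives $\phi_0\|\Delta\|_2^2\le\frac32\lambda\sqrt{s^*}\|\Delta\|_2$.

*Take $v=\beta^{(k+1)}$.* Divide (7) by $L$ and add Lemma 1, applied to the step (2) and the point $\widehat\beta$. The $\ell_1$ terms cancel, leaving
$$\big\langle d_{k+1}-d_k+\tfrac1LHd_k,\ d_{k+1}\big\rangle\le0.$$
The matrix $M=I-H/L$ satisfies $0\preceq M\preceq I$. Cauchy–Schwarz for the seminorm $\|v\|_M=\langle Mv,v\rangle^{1/2}$ therefore yields
$$\|d_{k+1}\|_2^2\le\langle Md_k,d_{k+1}\rangle\le\|d_k\|_M\|d_{k+1}\|_M.$$
Now $\|d_0\|_M\le C$, and (4) gives $\|d_k\|_M\le\sqrt q\,\|d_k\|_2$ for $k\ge1$. Hence $\|d_1\|_2\le C\sqrt q$, and $\|d_{k+1}\|_2\le q\|d_k\|_2$ for $k\ge1$.

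The first bound in (6) follows from $\beta^{(k)}-\beta^*=\Delta+d_k$. The second follows from $q^{2k-1}\le e^{-k\phi_{\rm opt}/L}\le L/(k\phi_{\rm opt})$. □

Only a union bound remains.

**Theorem 3 (High-probability $\ell_2$ error for Algorithm 1).** *Assume (3) and (4). Let $\sigma_{\rm tot}^2=\sigma_w^2+\sigma_{\rm dp}^2$ and $\lambda=2\sigma_{\rm tot}\sqrt{2(c+1)\log p/n}$. With probability at least $1-p^{-c}-\mathbb P(\mathcal E_B^c)$, the bounds (6) hold for every $k\ge1$. In particular,*
$$\|\beta^{(k)}-\beta^*\|_2\le\frac{3\sqrt2}{\phi_0}\,\sigma_{\rm tot}\sqrt{\frac{(c+1)s^*\log p}{n}}+C\sqrt{\frac{L}{\phi_{\rm opt}k}}.$$

*Proof.* Each of the $p$ coordinates of $X^\top(w+z)/n$ is a centered Gaussian variable with variance at most $\sigma_{\rm tot}^2/n$. By (1), it exceeds $\lambda/2$ in absolute value with probability at most $p^{-c-1}$. On $\mathcal E_B$ this vector equals $-\nabla f(\beta^*)$. Take a union bound and apply Lemma 2. □

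Theorem 10 of ZP has the same hypotheses and the same $\lambda$, which is specified in its proof. It asserts, with probability at least $1-2p^{-c}-\mathbb P(\mathcal E_B^c)$, that
$$\|\beta^{(k)}-\beta^*\|_2\le\frac{3\lambda\sqrt{s^*}}{\phi_0}+\sqrt{\frac{L}{\phi_{\rm opt}k}}\left(\frac{3\lambda\sqrt{s^*}}{\phi_0}+C\right)\qquad(k\ge1).\tag{8}$$
The right side dominates that of (6) term by term, so Theorem 3 implies it.

### 3.2 Locally Differentially Private ISTA

The second mechanism also perturbs the features.

> **Algorithm 2** (ZP, Algorithm 3). Release $\tilde X=X^{\rm clip}+Z$ and $\tilde y=y^{\rm clip}+\zeta$. The entries of $Z$ and $\zeta$ are independent centered Gaussians with standard deviations $\sigma_x=\frac{2R}{\varepsilon_x}\sqrt{2\log(1.25/\delta_x)}$ and $\sigma_y=\frac{2B}{\varepsilon_y}\sqrt{2\log(1.25/\delta_y)}$, respectively. Run (2) with $A=\tilde X$.

#### 3.2.1 Main Upper Bound

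Lemma 2 applies unchanged, so only $\nabla f(\beta^*)$ must be bounded. We follow the decomposition of ZP, with two of its four terms merged. It uses a case of the inequality of Laurent and Massart (2000), which we prove directly.

**Lemma 4 ($\chi^2$ tail).** *If $U\sim\chi_n^2$, $t>0$ and $a=1+\sqrt2\,t+t^2$, then $\mathbb P(U>na)\le e^{-nt^2/2}$.*

*Proof.* For $\theta=(1-1/a)/2$ we have $\mathbb Ee^{\theta U}=a^{n/2}$. Markov's inequality gives the bound $e^{-n(a-1-\log a)/2}$. Since $a\le e^{\sqrt2t}$, we have $a-1-\log a\ge t^2$. □

**Theorem 5 (High-probability $\ell_2$ error for Algorithm 2).** *Assume (3) and (4) for $A=\tilde X$. Set*
$$\sigma^2=\sigma_w^2+\sigma_y^2,\qquad t=\sqrt{\frac{2(c+2)\log p}{n}},\qquad \alpha_n=\sqrt{1+\sqrt2\,t+t^2},$$
$$\lambda=2\big[(\sigma+\sigma_xC)t+\sigma\sigma_x\alpha_nt+\sigma_x^2C\alpha_n^2\big].$$
*With probability at least $1-2p^{-c}-\mathbb P(\mathcal E_{R,B}^c)$, the bounds (6), and hence (8), hold for every $k\ge1$.*

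*Proof.* Let $u=w+\zeta$ and $r=u-Z\beta^*$. The entries of $r$ are independent centered Gaussians with standard deviation at most $\sigma+\sigma_xC$. Consider the following $3p+1$ inequalities, where $1\le j\le p$:
$$|X_j^\top r|\le n(\sigma+\sigma_xC)t,\qquad |Z_j^\top u|\le\sqrt n\,\sigma t\|Z_j\|_2,$$
$$\|Z_j\|_2\le\sqrt n\,\sigma_x\alpha_n,\qquad \|Z\beta^*\|_2\le\sqrt n\,\sigma_xC\alpha_n.$$
Each fails with probability at most $e^{-nt^2/2}=p^{-c-2}$. For the first line this is (1), applied conditionally on $Z$ in the second inequality. For the second line it is Lemma 4. Since $3p+1\le2p^2$, all of them hold with probability at least $1-2p^{-c}$. If $\mathcal E_{R,B}$ also holds, then $\nabla f(\beta^*)=-(X+Z)^\top r/n$, and
$$|(X_j+Z_j)^\top r|\le|X_j^\top r|+|Z_j^\top u|+\|Z_j\|_2\|Z\beta^*\|_2\le n\lambda/2.$$
Apply Lemma 2. □

The quantities $\alpha_n$ and $\lambda$ are those of ZP, who write $L',\phi_0',\phi_{\rm opt}'$ for the constants in this setting. Their Theorem 12 follows.

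### 3.3 Differentially Private ISTA

The third mechanism perturbs every gradient and keeps the iterates sparse.

> **Algorithm 3** (ZP, Algorithm 4). Let $f$ be the least-squares loss of $(X^{\rm clip},y^{\rm clip})$, and let $\beta^{(0)}=0$. For $0\le k<K$, set
> $$u^{(k)}=\beta^{(k)}-\tfrac1L\big(\nabla f(\beta^{(k)})+\xi^{(k)}\big),\qquad \beta^{(k+1)}=\Pi\big(\mathrm{HT}(S(u^{(k)},\lambda/L))\big),$$
> where $\xi^{(k)}\sim\mathcal N(0,\sigma_{\rm dp}^2I_p)$ and $\sigma_{\rm dp}=\frac{8R(RC+B)}{n\varepsilon}\sqrt{K\log\frac2\delta\,\log\frac{2.5K}\delta}$.

#### 3.3.1 Main Upper Bound

The set of sparse vectors is not convex, which costs a factor of two in the one-step inequality.

**Lemma 6 (Sparse one-step inequality).** *Let $a=S(u,\tau)$ and $b=\Pi(\mathrm{HT}(a))$. For every $s^*$-sparse $v\in\mathbb B$,*
$$\tfrac12\|b-v\|_2^2\le\langle u-v,\,b-v\rangle+\tau(\|v\|_1-\|b\|_1).$$

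*Proof.* Put $h=\|\mathrm{HT}(a)\|_2$. Then $\langle a,v\rangle\le h\|v\|_2$ and $\langle a,b\rangle=h\|b\|_2$. Moreover, $\|b\|_2=\min(h,C)$ minimizes $r^2-2hr$ over $0\le r\le C$. Hence $\|a-b\|_2^2\le\|a-v\|_2^2$, which expands to $\frac12\|b-v\|_2^2\le\langle a-v,b-v\rangle$. Now use (5), which remains valid because each nonzero $b_j$ has the sign of $a_j$. □

**Theorem 7 (High-probability $\ell_2$ error for Algorithm 3).** *Suppose that $\mu_s\|v\|_2^2\le\|Xv\|_2^2/n\le L_s\|v\|_2^2$ for all $3s^*$-sparse $v$, and that $L_s\le L<2\mu_s$. Put $\kappa=1-\mu_s/L$ and*
$$G=\sigma_w\sqrt{\frac{2(c+1)\log p}{n}}+\sigma_{\rm dp}\sqrt{2\big((c+1)\log p+\log K\big)}.$$
*With probability at least $1-2p^{-c}-\mathbb P(\mathcal E_{R,B}^c)$,*
$$\|\beta^{(K)}-\beta^*\|_2\le(2\kappa)^K\|\beta^{(0)}-\beta^*\|_2+\frac{2\sqrt{2s^*}\,G+2\sqrt{s^*}\,\lambda}{2\mu_s-L}.\tag{9}$$

*Proof.* Let $\eta_k=X^\top w/n-\xi^{(k)}$. Apply (1) to the $p$ coordinates of $X^\top w/n$ and the $pK$ coordinates of the $\xi^{(k)}$. This gives $\max_k\|\eta_k\|_\infty\le G$ with probability at least $1-2p^{-c}$. Work on the intersection of this event with $\mathcal E_{R,B}$.

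With $e_k=\beta^{(k)}-\beta^*$ and $M=I-X^\top X/(nL)$, we have $u^{(k)}-\beta^*=Me_k+\eta_k/L$. The vectors $e_k$ and $e_{k+1}$ lie in a common coordinate subspace of dimension at most $3s^*$, on which $0\le\langle Mv,v\rangle\le\kappa\|v\|_2^2$. Use Lemma 6 with $v=\beta^*$, Cauchy–Schwarz on that subspace, and the $2s^*$-sparsity of $e_{k+1}$:
$$\begin{aligned}\tfrac12\|e_{k+1}\|_2^2&\le\langle Me_k,e_{k+1}\rangle+\tfrac GL\|e_{k+1}\|_1+\tfrac\lambda L\|(e_{k+1})_{S^*}\|_1\\&\le\Big(\kappa\|e_k\|_2+\frac{\sqrt{2s^*}\,G+\sqrt{s^*}\,\lambda}{L}\Big)\|e_{k+1}\|_2.\end{aligned}$$
Thus $\|e_{k+1}\|_2$ is at most twice the expression in parentheses. Iterating and using $L(1-2\kappa)=2\mu_s-L$ gives (9). □

**Remark 8 (Clipping cannot be ignored).** Theorem 15 of ZP states (9) with probability $1-2p^{-c}$ and places no condition on $R$ or $B$. Its proof treats the clipped data as if they obeyed the original model and hypotheses. If clipping is disregarded, the proof above gives exactly that probability. With clipping, the printed statement is false.

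Take $n=10$ and $p=11$. Choose $X$ with $X^\top X/n=(11I-\mathbf 1\mathbf 1^\top)/10$, which is possible because this matrix is positive semidefinite of rank $10$. Its diagonal entries are $1$, and its $3\times3$ principal submatrices have eigenvalues $0.8,1.1,1.1$. The hypotheses therefore hold with $s^*=1$, $\mu_s=0.8$ and $L=L_s=1.1$.

Let $\beta^*=(1,0,\dots,0)^\top$, $B=C=K=c=1$ and $\varepsilon=\delta=1/2$, and let $R=\lambda=\sigma_w\to0$. Then $\sigma_{\rm dp}\to0$, so $\|\beta^{(1)}\|_2\le(RB+\|\xi^{(0)}\|_2)/L\to0$ in probability. The left side of (9) tends to $1$ in probability, while the right side tends to $6/11$. Hence (9) holds with probability tending to $0$, whereas the claimed probability is at least $9/11$.

## 4 Conclusion

The guarantees for locally private ISTA follow from the optimality inequality (7), tested at two points, together with a one-step inequality and a bound on the noise. Working with distances throughout shortens the proof and gives a geometric residual. The factor $1-\phi_{\rm opt}/L$ matches the exact worst-case rate under global strong convexity (Taylor et al., 2018), although curvature is assumed only along the path.

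### 4.1 Limitations and future work

We use the path condition (4) as ZP state it, at all iterates. Their route needs it only at the iterate being bounded. Neither argument derives it from the design, and it would be useful to have an equally short proof that does. Theorem 5 also inherits the term $\sigma_x^2C\alpha_n^2$ in $\lambda$, which does not vanish as $n$ grows, so that bound does not establish consistency.
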